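\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\wh{\widehat}
\def\CP{\mathrm{CP}}
\def\Len{\mathrm{Len}}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}

\title{\textbf{The Shortest Honest Intervals\\ Around a Deep Regression Fit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep bootstrap builds intervals for a regression function by retraining a conditional diffusion model, and it is judged by average coverage and average length. Its coverage theorem assumes that the bootstrap reproduces the estimation error at the scale of that error. We determine, with the exact constant, the shortest average length that can be guaranteed around an \emph{arbitrary} fit using $n$ fresh observations. There are explicit thresholds $\rho_1\ll\rho_2\ll\cdots$ with the following property. If the size of the error lies between $\rho_k$ and $\rho_{k+1}$, the optimal length is the largest oracle length among the distributions compatible with the first $2k$ moments of the error. One procedure, valid in finite samples, attains this length for every $k$, and no honest procedure improves on it uniformly. The result holds for H\"older conditional densities. With Gaussian noise of known variance, it holds in any dimension and without smoothness. For $k=1$ and $\alpha\le1/3$, the optimal length at level $1-\alpha$ is $4/(3\sqrt\alpha)$ standard deviations of the error. For Gaussian errors, the excess over the oracle length is of exact order $1/k$. Thus a fit that beats the minimax rate by a factor $n^{-\epsilon}$ needs intervals longer than the oracle's by a factor $1+\Theta(\epsilon)$. For such fits, no resampling scheme can be guaranteed to estimate the error distribution.

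\vspace{0.4cm}\noindent{\bf KEY WORDS}: Bootstrap, Average coverage, Black-box regression, Moment problem, Sharp minimax constant.
\end{abstract}

\section{Introduction}
Regression functions in the sciences are increasingly fitted by deep networks and generative models. A user of such a fit needs to know how far it is from the truth. This is harder than predicting a new response, because the true regression function is never observed and the error of a good fit is much smaller than the noise.

The bootstrap \citep{efron} is the usual tool. Let $f_0(x)=\E[Y\mid X=x]$. The deep bootstrap of \citet{chang} trains a conditional diffusion model, takes its conditional mean $\wh f$ as the estimate of $f_0$, and retrains on synthetic responses to obtain intervals. Its performance is measured by the fraction of test covariates at which $f_0$ is covered and by the average length of the intervals.

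\citet{chang} prove a nearly minimax total variation rate for their generator, and they point out that such a rate does not imply coverage. Their coverage theorem therefore assumes that the bootstrap is consistent after normalization by the size of the error (their Assumption 3.3). This is the central difficulty. Retraining reveals the error that the learner makes when its own output is the truth, which need not be the error it made on the real data. Two questions follow. When can any method recover the distribution of the error of a deep fit at its own scale? When none can, how much longer must valid intervals be?

We answer both questions for average coverage. The fit $\wh f$ may come from any algorithm and any amount of training data, and we are given $n$ further observations. When the error $f_0(X)-\wh f(X)$ is small, these observations reveal finitely many of its moments and, in the worst case, nothing else about its distribution. The optimal average length is then the length an oracle would need for the least favorable distribution with those moments.

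\subsection{Contributions}
\begin{itemize}
\item We construct intervals with finite-sample average coverage around any fit, in particular around the diffusion estimator of \citet{chang}. They use no assumption on the learner and no knowledge of the size of its error (Theorem \ref{thm:upper}).
\item We prove that their length is asymptotically optimal, constant included, for every error distribution with finite moments and at every scale strictly between consecutive thresholds. The competitors may recenter, vary their length, randomize, and retrain any model (Theorem \ref{thm:lower}).
\item We evaluate the constant on the first step and, for Gaussian errors, find the exact order at which it approaches the oracle length (Theorem \ref{thm:price}). We also locate the scale below which no bootstrap can be guaranteed to be consistent (Corollary \ref{cor:boot}).
\end{itemize}

\subsection{Related Work}
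\noindent\textbf{Bootstrap and average coverage.}
Generative resampling of classical statistics and empirical processes is studied by \citet{tran}, \citet{lin} and \citet{liang}. Here the estimator is itself the deep model. Honest intervals at a fixed point cannot adapt to an easy truth \citep{low}, which motivates average coverage \citep{wahba,nychka,hall}. The closest optimality result is that of \citet{clm}, who construct average-coverage bands whose length has the optimal order over a range of smoothness classes. \citet{padilla} give conservative bootstrap intervals with average coverage for ReLU networks. These works use particular estimators and do not determine the optimal constant. Some knowledge of the model is unavoidable for continuous covariates \citep{lee}. Treating the fit as a fixed black box follows \citet{bkw}.

\medskip\noindent\textbf{Moment methods.}
Several of our ingredients are known. In the H\"older model, the thresholds are the multivariate form of the rates of \citet{lns} for estimating even $L_r$ norms. Lower bounds from moment-matching priors appear in that paper and in \citet{cailow} and \citet{wuyang}. \citet{akp} obtain average coverage for normal means by protecting against all distributions with given moments, and \citet{iw} optimize over a confidence set of distributions. The gain from randomizing Chebyshev's inequality appears in \citet{ramdas}, and our least favorable law for $k=1$ is the extremal law in Gauss's inequality \citep{karlin}. Our contribution is to show that a moment-based construction is exactly optimal among all bands, with the number of moments dictated by the size of the error, and to determine the resulting price.

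\subsection{Preliminary}
\noindent\textbf{Notations.}
Let $\mu$ be the law of $X$. The fit $\wh f$ is a measurable function with values in $[-1,1]$. We condition on its training and treat it as nonrandom. The sample $\cD=\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d.\ and independent of that training. Put $g=f_0-\wh f$, and let $\nu_g$ be the law of $g(X)$. For a law $\nu$ on $\mathbb R$, write $m_j(\nu)$ for its $j$th moment, $\|\nu\|_{2k}=m_{2k}(\nu)^{1/(2k)}$, and $\nu/a$ for the law of $Z/a$ when $Z\sim\nu$. The standard normal density and distribution function are $\phi$ and $\Phi$. The level $\alpha\in(0,1)$ is fixed, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

\begin{definition}[Models and thresholds]
In \emph{Model A}, $\mu$ has a known density $p_X$ on $[-1,1]^d$, bounded above and away from zero. The conditional density of $Y$ lies in the class $\cP_\beta(C_l,C_u,R)$ of \citet{chang}: it is supported on $[-1,1]$, takes values in $[C_l,C_u]$ there with $C_l>0$, and has $\beta$-H\"older norm at most $R$ on $[-1,1]^{d+1}$.

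In \emph{Model B}, $X$ has an unknown law on an arbitrary space and $Y=f_0(X)+\varepsilon$. Here $\varepsilon\sim\cN(0,1)$ is independent of $X$, and $f_0$ is any measurable function with $|f_0|\le1$.

With $\kappa=d/\beta$, the thresholds are, for $k\ge1$,
\[
\rho_k=n^{-1/(2+\kappa-\kappa/(2k))}\quad\text{(Model A)},\qquad
\rho_k=n^{-1/(4k)}\quad\text{(Model B)}.
\]
As $k\to\infty$ they increase to $\rho_\infty$. This is the minimax rate $n^{-\beta/(2\beta+d)}$ in Model A and equals $1$ in Model B.
\end{definition}

\begin{definition}[Honest bands]
A band is a measurable family of intervals $I(x,u)$, $u\in[0,1]$, computed from $\wh f$, $\cD$ and any independent randomness. The argument $u$ allows a fresh random draw at each test point. Set
\[
\CP=\iint\mathbf 1\{f_0(x)\in I(x,u)\}\,du\,d\mu(x),\qquad \Len=\iint|I(x,u)|\,du\,d\mu(x).
\]
The band is \emph{honest} if $\Pb(\CP\ge1-\alpha)\ge1-\delta$ for every fit and every distribution in the model. Here $\delta\in(0,1)$ is prescribed.
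\end{definition}

\begin{definition}[Error profile]
A sequence of fits and distributions has \emph{profile $\nu$ at scale $a_n$} if $\nu_g/a_n$ converges to $\nu$ weakly and in every moment.
\end{definition}

\begin{definition}[Oracle and least favorable lengths]
The oracle length of a law $\nu$ is
\[
\ell(\nu)=\inf\{\E|J|:\ J\text{ is a random interval with }\E\,\nu(J)\ge1-\alpha\}.
\]
The infimum is unchanged if $J$ is required to be open. For $k\ge1$, put
\[
\cM_k(\nu)=\{\nu':\ m_j(\nu')=m_j(\nu)\text{ for }j<2k,\ \ m_{2k}(\nu')\le m_{2k}(\nu)\},\qquad
L_k(\nu)=\sup_{\nu'\in\cM_k(\nu)}\ell(\nu').
\]
Let $\cM_0(\nu)$ be the set of all laws, so that $L_0(\nu)=\infty$.
\end{definition}

\subsection{Outlines}
Section \ref{sec:method} describes the band, and Section \ref{sec:theory} states the results. Section \ref{sec:num} evaluates the constants, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

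\section{Method}\label{sec:method}
We first build a confidence set for the error law $\nu_g$. We then choose the shortest random interval that is valid for every law in that set.

\subsection{Estimating the Moments of the Error}
Let $1\le j\le2k\le n$. In Model A, divide $[-1,1]^d$ into $M=\lceil\rho_k^{-1/\beta}\rceil^d$ equal cubes. Let $K(x,x')$ be the kernel of the orthogonal projection, for Lebesgue measure, onto the functions that are polynomials of degree less than $\beta$ on each cube. Define
\[
\xi_i(x)=\frac{K(x,X_i)Y_i}{p_X(X_i)}-\wh f(x),\qquad
\wh m_{j,k}=\binom nj^{-1}\sum_{i_1<\dots<i_j}\int\xi_{i_1}\cdots\xi_{i_j}\,d\mu.
\]
In Model B, let $\mathrm{He}_j$ be the Hermite polynomial with $\E\,\mathrm{He}_j(t+\varepsilon)=t^j$, and define
\[
\wh m_{j,k}=\frac1n\sum_{i=1}^n\mathrm{He}_j\big(Y_i-\wh f(X_i)\big).
\]

\subsection{Intervals via the Least Favorable Error Law}
Let $C_k\ge1$ be the constant of Lemma \ref{lem:stat} below, and put $A_k=(k2^{k+1}C_k/\delta)^{1/2}$. Let $\cC$ be the set of laws $\nu$ on $[-2,2]$ such that
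\begin{equation}\label{eq:set}
|m_j(\nu)-\wh m_{j,k}|\le A_k\rho_k\big(\|\nu\|_{2k}+\rho_k\big)^{j-1}\qquad\text{for all }1\le j\le2k\le n.
\end{equation}
Call a random open interval $J(U)$, with $U$ uniform on $[0,1]$, \emph{feasible} if $\E_U\,\nu(J(U))\ge1-\alpha$ for all $\nu\in\cC$.

\begin{algorithm}[H]
\caption{The Moment-Calibrated Band}\label{alg}
\begin{algorithmic}
\STATE 1. {\bf Input:} a fit $\wh f$, the sample $\cD$, and levels $\alpha,\delta$.
\STATE 2. Compute the estimates $\wh m_{j,k}$ and form $\cC$ by \eqref{eq:set}.
\STATE 3. Choose a feasible $\wh J$ whose mean length is within $1/n$ of the infimum.
\STATE 4. {\bf Output:} $I(x,u)=\wh f(x)+\wh J(u)$.
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}
Sections \ref{sec:up} and \ref{sec:low} give matching upper and lower bounds. Section \ref{sec:price} evaluates their common value, and Section \ref{sec:boot} returns to the bootstrap.

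\subsection{Coverage and Length of the Band}\label{sec:up}
The upper bound rests on one statistical lemma and one minimax lemma.

\begin{lemma}[Statistical Error]\label{lem:stat}
In either model there is a constant $C_k$, depending only on $k$ and the constants of the model, such that for every fit and all $1\le j\le 2k\le n$,
\[
\E\big(\wh m_{j,k}-m_j(\nu_g)\big)^2\le C_k\rho_k^2\big(\|\nu_g\|_{2k}+\rho_k\big)^{2j-2}.
\]
\end{lemma}

The right side involves no moment beyond the $2k$th. For this reason \eqref{eq:set} can be used without a prior bound on the size of the error.

\begin{lemma}[Least Favorable Law]\label{lem:minimax}
Let $k\ge1$, $m_{2k}(\nu)<\infty$ and $L>L_k(\nu)$. There is a single random open interval $J$ with $\E|J|\le L$ and $\min_{\nu'\in\cM_k(\nu)}\E\,\nu'(J)>1-\alpha$.
\end{lemma}

\begin{theorem}[Coverage and Length]\label{thm:upper}
In either model, Algorithm \ref{alg} has the following properties.

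(i) For $n\ge2$, every fit and every distribution, with probability at least $1-\delta$,
\[
\CP\ge1-\alpha\qquad\text{and}\qquad \Len\le\frac{4\|g\|_{L^2(\mu)}}{3\sqrt\alpha}+\frac{C\rho_1}{\sqrt{\alpha\delta}},
\]
where $C$ depends only on the model.

(ii) Suppose the error has profile $\nu$ at scale $a_n$, and allow $\delta$ to depend on $n$. For every $k\ge1$ such that $a_n\sqrt\delta\gg\rho_k$,
\[
\Len\le\big(L_k(\nu)+o_{\Pb}(1)\big)a_n.
\]
\end{theorem}

The covariate density is needed only on the lowest steps, and on none if $d<4\beta$.

\begin{proposition}[Unknown Covariate Density]\label{prop:design}
In Model A, for $n>\alpha^{-3}$, there is a band that uses only the bounds on $p_X$, satisfies $\Pb(\CP\ge1-\alpha)\ge1-\delta-2\exp(-n^{1/3}/2)$, and obeys Theorem \ref{thm:upper}(ii) for every $k>\kappa/4$.
\end{proposition}

\subsection{Minimax Lower Bound}\label{sec:low}
The lower bound holds around every fit in the interior of the model.

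\begin{assumption}[Interior Fit]\label{ass}
In Model A, $\wh f$ is the conditional mean of some $\wh p\in\cP_\beta(C_l',C_u',R')$, for fixed $C_l'>C_l$, $C_u'<C_u$ and $R'<R$. In Model B, $|\wh f|\le1/2$ and $\mu$ is nonatomic. The fit may depend on $n$.
\end{assumption}

\begin{theorem}[Sharp Lower Bound]\label{thm:lower}
Suppose Assumption \ref{ass} holds. Let $\nu$ have finite moments of all orders, and let $k\ge0$, $a_n\ll\rho_{k+1}$ and $0\le L<L_k(\nu)$. There is $\gamma>0$ with the following property. For every sequence of bands, the model contains distributions $P_n$ and $P_n'$ such that the error under $P_n$ has profile $\nu$ at scale $a_n$ and
\[
\Pb_{P_n}(\Len\le La_n)\le\Pb_{P_n'}(\CP<1-\alpha-\gamma)+o(1).
\]
In particular, every honest band has $\Pb_{P_n}(\Len>La_n)\ge1-\delta-o(1)$.
\end{theorem}

For fixed $\delta$, the two theorems give the main result:
\[
\text{if }\ \rho_k\ll a_n\ll\rho_{k+1},\ \text{ the optimal honest length at profile }\nu\text{ is }\ \big(L_k(\nu)+o(1)\big)a_n.
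\]

\begin{remark}
Optimality refers to the worst case among truths with profile $\nu$. A procedure that is told more about the spatial structure of the error may do better.
\end{remark}

\begin{remark}
Only even moments create a step. A vanishing mass placed far out changes the $(2k+1)$th moment at will and barely changes the lower ones, so estimating that moment does not shorten the band.
\end{remark}

\subsection{The Price of Honesty}\label{sec:price}
\begin{theorem}[The Sharp Constants]\label{thm:price}
(i) If $\nu$ has variance $\sigma^2\in(0,\infty)$ and $\alpha\le1/3$, then $L_1(\nu)=4\sigma/(3\sqrt\alpha)$.

(ii) If $\nu$ is determined by its moments, then $L_k(\nu)$ decreases to $\ell(\nu)$.

(iii) If $\nu=\cN(0,1)$, then $\ell(\nu)=2z_\alpha$, and there are $0<c_\alpha<C_\alpha<\infty$ such that
\[
\frac{c_\alpha}k\le L_k(\nu)-2z_\alpha\le\frac{C_\alpha}k\qquad\text{for all }k\ge1.
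\]
\end{theorem}

In both models, $\rho_k=\rho_\infty n^{-\epsilon_k}$ with $\epsilon_k\asymp1/k$. Hence, for a Gaussian profile at scale $a_n=\rho_\infty n^{-\epsilon}$ with $\epsilon$ small, the optimal honest length is $1+\Theta(\epsilon)$ times the oracle length. In Model B this means that a slowly converging learner, as is typical in high dimension, can be calibrated almost as well as by an oracle.

\subsection{Consequences for the Bootstrap}\label{sec:boot}
For average coverage, the analogue of Assumption 3.3 of \citet{chang} is that $\nu_g/a_n$ be estimated consistently. The next result shows when this can be guaranteed without knowledge of the learner.

\begin{corollary}[Threshold for Bootstrap Consistency]\label{cor:boot}
(i) Suppose $a_n\gg\rho_k$ for every $k$, and take $\delta=1/\log n$. If the profile $\nu$ is determined by its moments, then $\Len\le(\ell(\nu)+o_\Pb(1))a_n$. Moreover, $\cC$ is nonempty with probability tending to one, and $\wh\nu/a_n$ converges weakly to $\nu$ in probability for any choice of $\wh\nu\in\cC$.

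(ii) Suppose $a_n\ll\rho_{k+1}$ for some $k\ge0$ and Assumption \ref{ass} holds. Then no estimator $\wh\nu$ has this convergence property along all sequences with a compactly supported profile.

(iii) In the setting of (ii), suppose a band has $\Len\le(2z_\alpha+o_\Pb(1))a_n$ along every sequence with profile $\cN(0,1)$. Then, for some $\gamma>0$ and along some sequence in the model, $\CP<1-\alpha-\gamma$ with probability tending to one. For $\alpha=0.05$ and $k=1$, the bound can be taken to be $0.885$. For $k=0$, it can be taken to be any positive number.
\end{corollary}

Parts (ii) and (iii) apply to every resampling scheme, with any generator and any amount of retraining on $\cD$ or on synthetic data.

\section{Numerical Illustration}\label{sec:num}
Table \ref{tab} evaluates the theory for a standard Gaussian profile and $\alpha=0.05$. Its entries are calculated, not simulated. The bound for $k=2$ uses $J=(-W,W)$ with $W^2=1/2+\sqrt{45U}$. This interval misses a point $z$ with probability at most $(z^2-1/2)^2/45$, whose mean is at most $0.05$ over $\cM_2(\cN(0,1))$. Direct integration gives $\E W<2.20$. For comparison, the ordinary Chebyshev interval has half-length $4.47$.

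\begin{table}[H]
\centering
\caption{Optimal honest half-length, in units of the root mean squared error $a_n$}\label{tab}
\begin{tabular}{ccccc}
\toprule
$k$ & Model A, $d=10$, $\beta=2$ & Model B & $L_k/2$ & Ratio to oracle\\
\midrule
$0$ & $a_n\ll n^{-2/9}$ & $a_n\ll n^{-1/4}$ & $\infty$ & $\infty$\\
$1$ & $n^{-2/9}\ll a_n\ll n^{-4/23}$ & $n^{-1/4}\ll a_n\ll n^{-1/8}$ & $2.98$ & $1.52$\\
$2$ & $n^{-4/23}\ll a_n\ll n^{-6/37}$ & $n^{-1/8}\ll a_n\ll n^{-1/12}$ & $<2.20$ & $<1.13$\\
$\infty$ & $a_n\ge n^{-1/7-o(1)}$ & $a_n\ge n^{-o(1)}$ & $1.96$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We have found the exact asymptotic length of the shortest honest average-coverage band around an arbitrary regression fit. It is a step function of the exponent of the error, and each step is a one-dimensional moment problem. The band gives a coverage guarantee for a diffusion-based fit without assuming bootstrap consistency. The lower bound shows that, polynomially below $\rho_\infty$, no guarantee valid for all learners can deliver such consistency.

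Several questions remain. We do not decide whether the unmodified deep bootstrap is valid for a particular architecture, and we do not treat coverage at a fixed point. At a critical scale $a_n\asymp\rho_k$, our bounds only place the constant between $L_k$ and $L_{k-1}$. The optimal band is randomized, and the best constant among smoothly varying deterministic bands may be larger.

\section*{Appendix}
\appendix
Section \ref{app:stat} bounds the statistical error. Sections \ref{app:up} and \ref{app:low} prove the upper and lower bounds. Section \ref{app:const} evaluates the constants, and Section \ref{app:boot} proves the corollary.

\section{Statistical Error}\label{app:stat}
\begin{proof}[Proof of Lemma \ref{lem:stat}]
Write $\rho=\rho_k\le1$ and $S=\|\nu_g\|_{2k}+\rho$. Constants may depend on $k$ and the model. In Model B the estimator is unbiased. Since $|g|\le2$, its variance is at most $C/n=C\rho^{4k}\le C\rho^2S^{2j-2}$.

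In Model A we have $M\asymp\rho^{-\kappa}$, so
\begin{equation}\label{eq:n}
n^{-1}\asymp\rho^2M^{-1+1/(2k)}.
\end{equation}
The kernel satisfies $|K|\le CM$ and vanishes unless its arguments lie in the same cube. It reproduces polynomials of degree less than $\beta$, and $f_0$ is $\beta$-H\"older. Hence $\bar g=\E\xi_1$ satisfies $\|\bar g-g\|_\infty\le C\rho$. Put $G=|g|+C\rho$. Then
\[
\Big|\int\bar g^j\,d\mu-m_j(\nu_g)\Big|\lesssim\rho\int G^{j-1}d\mu\lesssim\rho S^{j-1}.
\]

Writing $\xi_i=\bar g+\zeta_i$ and expanding gives
\[
\wh m_{j,k}-\int\bar g^j\,d\mu=\sum_{l=1}^j\binom jlV_l,
\]
where $V_l$ is the degenerate U-statistic with kernel $\int\bar g^{j-l}\zeta_1\cdots\zeta_l\,d\mu$. This kernel is obtained by centering, in each argument, the function
\[
h_l=\int\bar g^{j-l}(x)\prod_{i=1}^l\frac{K(x,X_i)Y_i}{p_X(X_i)}\,d\mu(x).
\]
Centering is an orthogonal projection, so $\E V_l^2\le\binom nl^{-1}\E h_l^2$.

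For a cube $Q$, define $G_Q\ge0$ by $G_Q^{2k}=\mu(Q)^{-1}\int_QG^{2k}d\mu$. The function $h_l$ vanishes unless $X_1,\dots,X_l$ lie in a common cube. For a given $Q$ this has probability $O(M^{-l})$, and then $|h_l|\lesssim M^{l-1}G_Q^{j-l}$ by Jensen's inequality. Therefore
\begin{equation}\label{eq:V}
\E V_l^2\lesssim n^{-l}M^{l-2}\sum_QG_Q^{2(j-l)}.
\end{equation}
Now $\sum_QG_Q^{2k}\lesssim MS^{2k}$. Use H\"older's inequality if $j-l\le k$, and monotonicity of $\ell^p$ norms if $j-l>k$. In both cases,
\[
\sum_QG_Q^{2(j-l)}\lesssim S^{2(j-l)}M^{\max\{1,(j-l)/k\}}.
\]
Together with \eqref{eq:n}, this yields
\[
\E V_l^2\lesssim\rho^{2l}S^{2(j-l)}M^{\max\{l/(2k)-1,\ (2j-l)/(2k)-2\}}\le\rho^2S^{2j-2},
\]
because $1\le l\le j\le2k$ and $\rho\le S$. Summing over $l$ proves the lemma.
\end{proof}

\section{Coverage and Length}\label{app:up}
We use two elementary facts.
\begin{itemize}
\item[(F1)] If $J$ is a random open interval, then $\nu\mapsto\E\,\nu(J)$ is lower semicontinuous for weak convergence. This follows from the portmanteau theorem and Fatou's lemma.
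\item[(F2)] If $\ell(\nu)<L$, some random open interval has $\E|J|\le L$ and $\E\,\nu(J)>1-\alpha$. To obtain it, take a nearly optimal interval and replace it, with small probability, by a fixed bounded interval of $\nu$-mass greater than $1-\alpha$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:minimax}]
The set $\cM_k(\nu)$ is convex and tight. It is weakly closed, by uniform integrability for the moments below $2k$ and by Fatou's lemma for the last one. Hence it is compact. The laws of random open intervals with $\E|J|\le L$ form a convex set. The payoff $\E\,\nu'(J)$ is affine in both arguments and lower semicontinuous in $\nu'$.

The minimax theorem of \citet{fan} allows minimum and supremum to be exchanged when the payoff is convex and lower semicontinuous on a compact convex set, and concave in the other argument. Thus
\[
\sup_J\min_{\nu'}\E\,\nu'(J)=\min_{\nu'}\sup_J\E\,\nu'(J).
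\]
The minimum on the right is attained, and it exceeds $1-\alpha$ by (F2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) By Lemma \ref{lem:stat} and Markov's inequality,
\[
\Pb(\nu_g\notin\cC)\le\sum_{k\ge1}2kC_k/A_k^2=\delta.
\]
Suppose $\nu_g\in\cC$. Then $\CP=\E_U\,\nu_g(\wh J)\ge1-\alpha$. For the length, put $t=\|\nu_g\|_2$. By \eqref{eq:set} with $j=2$ and $k=1$, every $\nu\in\cC$ satisfies
\[
\|\nu\|_2^2-t^2\le A_1\rho_1(\|\nu\|_2+t+2\rho_1).
\]
It follows that $\|\nu\|_2\le s:=t+3A_1\rho_1$. The interval
\begin{equation}\label{eq:W}
(-W,W),\qquad W=s\sqrt{U/\alpha},
\end{equation}
misses a point $z$ with probability at most $\alpha z^2/s^2$. It is therefore feasible, and its mean length is $4s/(3\sqrt\alpha)$. Since $1/n\le\rho_1$, (i) follows.

(ii) By Lemma \ref{lem:stat}, $\wh m_{j,k}/a_n^j\to m_j(\nu)$ in probability for $j\le2k$. Passing to subsequences, we may assume that this holds almost surely, and we fix such an outcome. Take any $\nu_n\in\cC$ and put $s_n=\|\nu_n\|_{2k}/a_n$. Since $A_k\rho_k\ll a_n$, the constraint with $j=2k$ gives
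\[
s_n^{2k}\le O(1)+o(1)(s_n+1)^{2k-1}.
\]
So $s_n$ is bounded, and \eqref{eq:set} then gives
\begin{equation}\label{eq:conv}
m_j(\nu_n/a_n)\to m_j(\nu),\qquad j\le2k.
\end{equation}
Hence $\nu_n/a_n$ is tight, and all its limit points lie in $\cM_k(\nu)$.

Fix $L>L_k(\nu)$ and take $J$ from Lemma \ref{lem:minimax}. By (F1), $\liminf\E\,\nu_n(a_nJ)>1-\alpha$. The sequence $\nu_n$ was arbitrary, so $a_nJ$ is feasible for all large $n$. (If $\cC$ is empty, every interval is feasible.) Thus eventually $\Len\le La_n+1/n$. Let $L\downarrow L_k(\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
For each $k\le n/2$, use the same $M$ cubes and split the sample into $2k$ groups of nearly equal size. Call $k$ \emph{regular} if two conditions hold for every cube and every group. First, the cube contains at most $Cn/M$ covariates of the group. Second, their Gram matrix for the monomials of degree less than $\beta$, in coordinates that map the cube to $[0,1]^d$, has least eigenvalue at least $cn/M$. The constants depend on $k$ and the model. If $k>\kappa/4$, then $n/M$ grows as a power of $n$. Bernstein's inequality for the Gram entries and a union bound then show that, for suitable $c,C$, the index $k$ is regular with probability tending to one.

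Condition on the covariates. Let $\mu_n$ be their empirical law, and let $\widetilde\nu$ be the law of $g$ under $\mu_n$. For regular $k$, let $\widetilde f_r$ be the cubewise least squares polynomial computed from group $r$, and define
\[
\wh m_{j,k}=\int\prod_{r=1}^j(\widetilde f_r-\wh f)\,d\mu_n.
\]
At each $x$, the estimate $\widetilde f_r(x)$ has $O(n/M)$ weights, each of size $O(M/n)$. Its bias is therefore $O(\rho_k)$ and its variance is $O(M/n)$. Also $\mu_n(Q)\asymp1/M$.

Define $S$ and $G_Q$ as in Section \ref{app:stat}, with $\mu_n$ in place of $\mu$. The bias of $\wh m_{j,k}$ for $m_j(\widetilde\nu)$ is $O(\rho_kS^{j-1})$. Split each factor into its mean and its centered part, and expand. A term with $l\ge1$ centered factors is a sum of independent centered contributions from the cubes. By Minkowski's inequality and independence of the groups, the contribution of $Q$ has $L^2$ norm $O((M/n)^{l/2}M^{-1}G_Q^{j-l})$. This is the bound \eqref{eq:V}. Hence Lemma \ref{lem:stat} holds conditionally, with $\widetilde\nu$ in place of $\nu_g$.

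Run Algorithm \ref{alg} at level $1-\alpha+n^{-1/3}$, using these estimates and only the regular $k$. Then $\widetilde\nu\in\cC$ with probability at least $1-\delta$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, with probability at least $1-2\exp(-n^{1/3}/2)$ we have $|\widetilde\nu(J)-\nu_g(J)|\le n^{-1/3}$ for all intervals $J$. This proves coverage.

Under profile $\nu$, the variable $m_j(\widetilde\nu/a_n)$ has mean tending to $m_j(\nu)$ and variance $O(1/n)$. The proof of Theorem \ref{thm:upper}(ii) now applies. The strict inequality in Lemma \ref{lem:minimax} absorbs the extra $n^{-1/3}$.
\end{proof}

\section{Minimax Lower Bound}\label{app:low}
The first lemma converts membership in $\cM_k(\nu)$ into exact agreement of $2k+1$ moments.

\begin{lemma}[Matching One More Moment]\label{lem:match}
Let $\nu$ have finite moments of all orders, let $k\ge0$, and let $\nu'\in\cM_k(\nu)$. For every $\eta\in(0,1/4)$, there are compactly supported laws $\pi,\pi'$ with equal moments up to order $2k+1$, such that $\pi(\{0\})>0$ and $\pi'(A)\le\nu'(A)+3\eta$ for every Borel set $A$. They can be chosen so that $\pi\to\nu$, weakly and in every moment, as $\eta\to0$.
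\end{lemma}

\begin{proof}
Let $\nu_B,\nu_B'$ be $\nu,\nu'$ conditioned on $[-B,B]$, where $B\ge1/\eta$ is large. Let $\upsilon$ be the uniform law on $[-1,1]$, and write $\boldsymbol\delta_t$ for a point mass. Put
\[
D=(1-2\eta)\{m_{2k}(\nu)-m_{2k}(\nu')\}\ge0,\qquad
D'=(1-2\eta)\{m_{2k+1}(\nu_B)-m_{2k+1}(\nu_B')\},
\]
and define
\begin{align*}
\pi&=(1-2\eta)\nu_B+\eta\boldsymbol\delta_0+\eta\upsilon,\\
\pi''&=(1-2\eta)\nu_B'+\eta\boldsymbol\delta_0+\eta\upsilon+\frac{D}{2T^{2k}}(\boldsymbol\delta_T+\boldsymbol\delta_{-T})+\frac{|D'|}{T^{2k+1}}\boldsymbol\delta_{T\operatorname{sign}D'}.
\end{align*}
The moments of order $2k+1$ agree. The differences of the moments of orders $0,\dots,2k$ become arbitrarily small if we take first $B$ and then $T$ large.

The map $q\mapsto(\int z^jq\,d\upsilon)_{0\le j\le2k+1}$ is a linear bijection from the polynomials of degree at most $2k+1$ onto $\mathbb R^{2k+2}$. So there is a polynomial with $|q|\le1$ on $[-1,1]$ such that $\pi'=\pi''+\eta q\upsilon$ has the same moments of orders $0,\dots,2k+1$ as $\pi$. Then $\pi'$ is a probability measure and $\pi'\ge(1-2\eta)\nu_B'$. It follows that $\pi'(A)\le\nu_B'(A)+2\eta\le\nu'(A)+3\eta$ for large $B$. The last claim follows by dominated convergence.
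\end{proof}

\begin{lemma}[Indistinguishable Errors]\label{lem:prior}
Suppose Assumption \ref{ass} holds and $a_n\ll\rho_{k+1}$. Let $\pi,\pi'$ be laws on $[-B,B]$ with equal moments up to order $2k+1$ and with $\pi(\{0\})>0$. Let $\eta>0$. For large $n$, there is a partition into $M\to\infty$ cells $Q$ with $\mu(Q)\le C/M$. There are also functions $0\le b_Q\le\mathbf 1_Q$ with $\mu(\sum_Qb_Q<1)\le\eta$, and distributions $P_\theta$, $\theta\in[-B,B]^M$, in the model with regression functions
\[
f_\theta=\wh f+a_n\sum_Q\theta_Qb_Q.
\]
They satisfy
\[
\mathrm{TV}\Big(\int P_\theta^{\otimes n}\,d\pi^{\otimes M},\int P_\theta^{\otimes n}\,d\pi'^{\otimes M}\Big)\to0,\qquad
\sup_\theta\mathrm{KL}(P_\theta^{\otimes n}\,\|\,P_{\mathbf 0}^{\otimes n})=o(M).
\]
\end{lemma}

\begin{proof}
Write $a=a_n$ and $e_j=m_j(\pi)-m_j(\pi')$. Then $|e_j|\le2B^j$, and $e_j=0$ for $j\le2k+1$.

In both constructions below, the covariates have law $\mu$ for every $\theta$. Given the covariates, each mixture is a product over cells. Let $\Lambda_Q,\Lambda_Q'$ be the likelihood ratios of the two factors for cell $Q$, relative to $P_{\mathbf 0}$. Since $\Lambda_Q\ge\pi(\{0\})$, the conditional squared Hellinger distance between the mixtures is at most
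\begin{equation}\label{eq:hell}
\pi(\{0\})^{-1}\sum_Q\E_{\mathbf 0}\big[(\Lambda_Q-\Lambda_Q')^2\mid X_1,\dots,X_n\big].
\end{equation}
For the total variation claim, it suffices to show that \eqref{eq:hell} tends to zero in probability.

\emph{Model A.} Take $M=\lfloor(w_na)^{-1/\beta}\rfloor^d$ equal cubes, where $w_n\to\infty$ slowly, and put $t_n=na^2/M$. We have
\[
M^{1/(2k+2)}t_n\lesssim w_n^\kappa\,(a/\rho_{k+1})^{2+\kappa-\kappa/(2k+2)}.
\]
So $w_n$ can be chosen such that $M\to\infty$ and $Mt_n^{2k+2}\to0$. In particular, $t_n\to0$.

Let the $b_Q$ be rescaled copies of one smooth bump that is supported inside the cube and equals one on a sufficiently large fraction of it. Define
\[
p_\theta(y\mid x)=\wh p(y\mid x)+\tfrac32\,y\,a\sum_Q\theta_Qb_Q(x),\qquad |y|\le1.
\]
This integrates to one and has mean $f_\theta(x)$. The perturbation has H\"older norm $O(aM^{\beta/d})=O(1/w_n)$, so $p_\theta$ lies in the model for large $n$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence for each observation gives $\mathrm{KL}\lesssim na^2=o(M)$.

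Put $v_i=3Y_i\sum_Qb_Q(X_i)/\{2\wh p(Y_i\mid X_i)\}$. Under $P_{\mathbf 0}$ and given the covariates, these variables are independent, bounded and centered. Also
\[
\Lambda_Q-\Lambda_Q'=\int\prod_{i:X_i\in Q}(1+atv_i)\,d(\pi-\pi')(t)=\sum_{S\subset\{i:X_i\in Q\}}a^{|S|}e_{|S|}\prod_{i\in S}v_i,
\]
and the terms of the last sum are orthogonal. The number $N_Q$ of covariates in $Q$ satisfies $\E\binom{N_Q}j\le(Cn/M)^j/j!$. Hence the expectation of \eqref{eq:hell} is at most a constant times
\[
M\sum_{j\ge2k+2}\frac{(Ct_n)^j}{j!}\lesssim Mt_n^{2k+2}\to0.
\]

\emph{Model B.} Take $M=n^3$ cells of equal mass and $b_Q=\mathbf 1_Q$. Then $|f_\theta|\le1$ for large $n$, and $\mathrm{KL}\le na^2B^2/2=o(M)$. With probability at least $1-1/n$, no two covariates share a cell. For a cell containing only $X_i$,
\[
\Lambda_Q-\Lambda_Q'=\sum_j\frac{a^je_j}{j!}\,\mathrm{He}_j\big(Y_i-\wh f(X_i)\big).
\]
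Its second moment is $\sum_ja^{2j}e_j^2/j!\lesssim a^{4k+4}$. On that event, \eqref{eq:hell} is $O(na^{4k+4})=O((a/\rho_{k+1})^{4k+4})$, which tends to zero.
\end{proof}

We also record that these priors have the intended profile. Let $\Delta$ be the bounded-Lipschitz distance plus $\sum_j2^{-j}\min\{1,|m_j-m_j'|\}$, where $m_j,m_j'$ are the moments of the two laws. Let $\nu_\theta$ be the law of $\sum_Q\theta_Qb_Q(X)$.

Under $\theta\sim\pi^{\otimes M}$, the law $\nu_\theta$ is an average, with weights $O(1/M)$, of independent random laws on $[-B,B]$. Its $\Delta$-distance to its mean therefore tends to zero in probability. That mean is the law of $Z\sum_Qb_Q(X)$, with $Z\sim\pi$ independent of $X$. It is within $\eta$ of $\pi$ in total variation, and its $j$th moment is within $\eta|m_j(\pi)|$ of $m_j(\pi)$. Hence
\begin{equation}\label{eq:profile}
\Delta(\nu_\theta,\pi)\le2\eta+\sum_j2^{-j}\min\{1,\eta|m_j(\pi)|\}+o_\Pb(1).
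\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\nu'\in\cM_k(\nu)$ with $\ell(\nu')>L$, and define $\gamma$ by
\[
\sup\{\E\,\nu'(J):\E|J|\le L\}=1-\alpha-4\gamma.
\]
Then $\gamma>0$. Otherwise we could mix nearly maximizing intervals with a vanishing weight on a fixed interval of $\nu'$-mass greater than $1-\alpha$, which would give $\ell(\nu')\le L$. Fix $0<\eta\le\gamma/2$. Take $\pi,\pi'$ from Lemma \ref{lem:match} and $P_\theta$ from Lemma \ref{lem:prior}. Let $s_n$ be the supremum over the model of $\Pb(\CP<1-\alpha-\gamma)$.

\emph{Step 1: a short band that is independent of $\theta$ undercovers.} Fix a band $I$ with $\Len\le La_n$, and draw $\theta\sim\pi'^{\otimes M}$. The coverage $\CP_\theta$ of $f_\theta$ is at most
\[
\eta+\sum_Q\int_Q\int_0^1\mathbf 1\{\wh f(x)+a_n\theta_Q\in I(x,u)\}\,du\,d\mu(x).
\]
The summands are independent and lie in $[0,C/M]$. The random interval $J=(I(X,U)-\wh f(X))/a_n$ has mean length at most $L$. So the mean of the last display is
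\[
\eta+\E\,\pi'(J)\le4\eta+\E\,\nu'(J)\le1-\alpha-2\gamma.
\]
By Hoeffding's inequality, the probability that $\CP_\theta\ge1-\alpha-\gamma$ is at most $e^{-c\gamma^2M}$.

\emph{Step 2: the data do not help.} Now let the band be computed from $\cD$, and let
\[
E=\{\Len\le La_n,\ \CP_\theta\ge1-\alpha-\gamma\}.
\]
Let $\mathbb P_1$ be the joint law under which $\theta\sim\pi'^{\otimes M}$ and $\cD\sim P_\theta^{\otimes n}$. Let $\mathbb P_0$ be the law under which $\cD\sim P_{\mathbf 0}^{\otimes n}$ independently of $\theta$. Step 1 gives $\mathbb P_0(E)\le e^{-c\gamma^2M}$, and Lemma \ref{lem:prior} gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=o(M)$. By the data processing inequality applied to $\mathbf 1_E$,
\[
\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{c\gamma^2M}\to0.
\]
Consequently $\mathbb P_1(\Len\le La_n)\le s_n+o(1)$.

\emph{Step 3: transfer to profile $\nu$.} The event $\{\Len\le La_n\}$ does not involve $\theta$. The total variation bound of Lemma \ref{lem:prior} therefore gives
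\[
\int\Pb_{P_\theta}(\Len\le La_n)\,d\pi^{\otimes M}(\theta)\le s_n+o(1).
\]
By \eqref{eq:profile} and Lemma \ref{lem:match}, there is $e(\eta)$, tending to zero with $\eta$, such that $\Delta(\nu_\theta,\nu)\le e(\eta)$ with prior probability tending to one. So some $\theta$ satisfies both $\Delta(\nu_\theta,\nu)\le e(\eta)$ and $\Pb_{P_\theta}(\Len\le La_n)\le s_n+o(1)$. Letting $\eta\to0$ slowly with $n$ produces $P_n$. Take for $P_n'$ a distribution attaining $s_n$ up to $1/n$.
\end{proof}

\section{The Sharp Constants}\label{app:const}
\begin{proof}[Proof of Theorem \ref{thm:price}]
(i) Translate so that $\nu$ has mean zero. The interval \eqref{eq:W} with $s=\sigma$ gives the upper bound. For the lower bound, put $b=\sigma/\sqrt\alpha$ and
\[
\nu'=(1-3\alpha)\boldsymbol\delta_0+3\alpha\,\mathrm{Unif}[-b,b].
\]
This law has mean zero and variance $\sigma^2$. Every interval satisfies $\nu'(J)\le1-3\alpha+3\alpha|J|/(2b)$. So coverage $1-\alpha$ forces $\E|J|\ge4b/3$.

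(ii) The sets $\cM_k(\nu)$ decrease and contain $\nu$. By the method of moments, any sequence $\nu_k\in\cM_k(\nu)$ converges weakly to $\nu$. Given $L>\ell(\nu)$, take $J$ from (F2). By (F1), it has coverage at least $1-\alpha$ throughout $\cM_k(\nu)$ for large $k$. Thus $L_k(\nu)\le L$ for large $k$.

(iii) Write $c=z_\alpha$ and $\lambda=1/\phi(c)$. For every law $\nu'$,
\begin{equation}\label{eq:lag}
\ell(\nu')\ge\lambda(1-\alpha)-\sup_J\{\lambda\nu'(J)-|J|\},
\end{equation}
where the supremum is over nonrandom intervals. For $\nu=\cN(0,1)$,
\begin{equation}\label{eq:def}
\lambda\nu(J)-|J|=\lambda(1-\alpha)-2c-\int_{J\triangle(-c,c)}|\lambda\phi-1|.
\end{equation}
Hence $\ell(\nu)=2c$.

\emph{Upper bound.} Let $Z$ have density proportional to $(\sin(z/4)/z)^4$. It is symmetric, has finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $\Omega=\sqrt{k/e}$ and $J=Z/\Omega+(-c',c')$.

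The function $\psi(z)=\Pb(z\in J)$ takes values in $[0,1]$, and its Fourier transform is supported in $[-\Omega,\Omega]$. Bernstein's inequality for such functions \citep[Chapter 11]{boas} gives $|\psi^{(2k)}|\le\Omega^{2k}$. Expand $\psi$ at zero to degree $2k-1$. For every $\nu'\in\cM_k(\nu)$,
\[
\Big|\int\psi\,d(\nu'-\nu)\Big|\le\frac{2\Omega^{2k}m_{2k}(\nu)}{(2k)!}=\frac{2(\Omega^2/2)^k}{k!}\le2^{1-k}.
\]
A second-order expansion of $\Phi$ gives $\int\psi\,d\nu\ge2\Phi(c')-1-C/k$. So for large $k$, the choice $c'=c+C'/k$ with a suitable $C'$ gives coverage at least $1-\alpha$ on $\cM_k(\nu)$. The remaining values of $k$ are covered by $L_k\le L_1<\infty$.

\emph{Lower bound.} We perturb the normal law near $c$ without changing its first $2k$ moments. For $A\ge2$, let $u$ be the $2k$th derivative of $e^{-Az^2}$, normalized so that $u(0)=1$. By Fourier inversion, $u(z)=\E\cos(\omega z)$, where $\omega/\sqrt{2A}$ has the chi distribution with $2k+1$ degrees of freedom. Its density is unimodal and bounded uniformly in $k$. Therefore
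\[
|u|\le1,\qquad u(z)\ge1-A(2k+1)z^2,\qquad |u(z)|\le\frac{C}{\sqrt A\,|z|},
\]
where the last bound follows by integration by parts. Put $r=\{4A(2k+1)\}^{-1/2}$. Fix $A$, depending only on $\alpha$, so large that $r\le c$ and $|u(z)|\le1/4$ for $|z|\ge c$. Note that $u\ge3/4$ on $[-r,r]$.

The Hermite polynomials for the weight $e^{-x^2}$ satisfy $|H_j(x)|\le(2^jj!)^{1/2}e^{x^2/2}$ \citep{indritz}, and $|H_{2k}(0)|=(2k)!/k!$. Stirling's formula then gives $|u'(z)|\lesssim k^{3/4}e^{-Az^2/2}$. Since $A\ge2$, it follows that $|u'(z-c)|\lesssim k^{3/4}\phi(z)$.

Put $\tau=\tau_0/k$, with $\tau_0>0$ small and depending only on $\alpha$. Then $\phi(z)-\tau u'(z-c)$ is nonnegative. The function $u'$ is a $(2k+1)$th derivative, so it integrates to zero against all polynomials of degree at most $2k$. We have thus defined the density of a law $\nu'\in\cM_k(\nu)$. For $J=(s,t)$,
\[
\nu'(J)=\nu(J)-\tau\{u(t-c)-u(s-c)\}.
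\]

If $|t-c|\le r$ and $|s+c|\le r$, the term in braces is at least $1/2$. Otherwise $J\triangle(-c,c)$ has Lebesgue measure at least $r$. Since $|\lambda\phi(z)-1|\gtrsim\min\{1,||z|-c|\}$, the integral in \eqref{eq:def} is then at least a constant times $r^2\asymp1/k$. This exceeds $3\lambda\tau$ if $\tau_0$ is small, while the perturbation adds at most $2\lambda\tau$. In both cases,
\[
\lambda\nu'(J)-|J|\le\lambda(1-\alpha)-2c-\lambda\tau/2.
\]
By \eqref{eq:lag}, $L_k(\nu)\ge\ell(\nu')\ge2c+\lambda\tau_0/(2k)$.
\end{proof}

\section{Proof of the Bootstrap Threshold}\label{app:boot}
\begin{proof}[Proof of Corollary \ref{cor:boot}]
(i) The ratio $\rho_{k+1}/\rho_k$ is a positive power of $n$, so $a_n\sqrt\delta\gg\rho_k$ for every $k$. Theorems \ref{thm:upper}(ii) and \ref{thm:price}(ii) give the length. The set $\cC$ contains $\nu_g$ with probability at least $1-\delta$. Relation \eqref{eq:conv} holds in probability for every $k$, and the method of moments gives weak convergence.

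(ii) Let $\pi=(\boldsymbol\delta_0+\upsilon)/2$ and $\pi'=\pi+q\upsilon/2$, where $\upsilon$ is uniform on $[-1,1]$ and $q$ is the Legendre polynomial of degree $2k+2$. These are distinct laws with equal moments up to order $2k+1$. Apply Lemma \ref{lem:prior} with $\eta\to0$ slowly. By \eqref{eq:profile} and its analogue for $\pi'$, the two priors concentrate on shrinking $\Delta$-neighborhoods of $\pi$ and $\pi'$.

An estimator that is consistent along all sequences with these profiles is uniformly consistent on those neighborhoods. It would distinguish the two mixtures with vanishing error probability. This contradicts the total variation bound of Lemma \ref{lem:prior}.

(iii) By Theorem \ref{thm:price}(iii), we can choose $2z_\alpha<L<L_k(\cN(0,1))$. The left side of the inequality in Theorem \ref{thm:lower} then tends to one, and so does the right side. For the numerical claim, apply that theorem with miscoverage level $0.115$. At that level $L_1=4/(3\sqrt{0.115})>3.93>2z_{0.05}$. For $k=0$, we have $L_0=\infty$ at every level.
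\end{proof}

\end{document}
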